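\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{An Asymptotically Exact Root-Sum-of-Squares Rate for\\
Stochastic Composite Optimization with a Max-Type Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f(x)+\max_{v\in Q}v^TAx$, with $f$ smooth and convex, from $N$ stochastic gradients of variance at most $\sigma^2$ and $K$ products with each of $A$ and $A^T$. The standard guarantees add a term for the noise to a term for the non-smooth part. We show that these two costs in fact add in squares. Suppose that $\|A\|\le a$, and that $Q$ and a minimizer lie within distances $R$ and $D$ of the origin. For fixed positive parameters and $N,K\to\infty$, the best expected error, in the worst case over all such problems in all dimensions, is
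\[
(1+o(1))\,D\sqrt{\frac{\sigma^2}{N}+\frac{a^2R^2}{4K^2}}.
\]
The lower bound holds for all randomized methods. The upper bound is attained by a primal-dual algorithm whose iterations are as cheap as those of the smoothing stochastic gradient method of Lin, Chen and Pe\~na.
\end{abstract}

\section{Introduction}

Many regularized estimators, among them the overlapping group lasso and the fused lasso, are solutions of a convex problem
\begin{equation}\label{obj}
\min_x\ \phi(x)\equiv f(x)+h(x),\qquad h(x)=\max_{v\in Q}v^TAx .
\end{equation}
The loss $f$ is convex and has an $L$-Lipschitz gradient, and $Q$ is a nonempty compact convex set. When $f$ is an expectation, one usually sees it only through a stochastic gradient $G(x,\xi)$ satisfying
\[
\E G(x,\xi)=\nabla f(x),\qquad \E\|G(x,\xi)-\nabla f(x)\|^2\le\sigma^2\qquad\text{for all }x.
\]
We assume that $\|A\|\le a$, that $\|v\|\le R$ on $Q$, and that (\ref{obj}) has a solution $x^*$ with $\|x^*\|\le D$.\footnote{Vectors carry the Euclidean norm and matrices the spectral norm. The parameters $L,D,\sigma,a,R$ are positive.}

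The proximal map of $h$ seldom has a closed form. Lin, Chen and Pe\~na \cite{LCP} avoid it by running an accelerated stochastic gradient method on Nesterov's smooth approximation of $h$ \cite{Nes05}. With the prox-function $\frac12\|v\|^2$, their Theorem 2 bounds the expected error after $N+1$ steps by
\begin{equation}\label{lcp}
\frac{2D^2+\sigma^2}{\sqrt{N+2}}+\frac{a}{N+2}\Big(\frac{R^2}{2}+4D^2+2\sigma^2\Big)+L\,\frac{4D^2+2\sigma^2}{(N+2)^2}.
\end{equation}
Their step lengths depend on neither $D$ nor $\sigma$. Since the first term dominates, they conclude that smoothing costs a stochastic method nothing. This conclusion uses a product with $A$ and one with $A^T$ for every sample. If $N$ samples are grouped into $K$ mini-batches, the first two terms become comparable at $K\asymp\sqrt N$, and it matters how they combine.

Later work settled the order of the error. Extending Lan's method \cite{Lan12}, Chen, Lan and Ouyang \cite{CLO} gave a primal-dual method for bounded domains whose error, with mini-batches, is $O(LD^2/K^2+aRD/K+\sigma D/\sqrt N)$. See \cite{NG} for recent bounds that count each oracle separately. The corresponding lower bounds \cite{NY,Nem92,OX} treat one term at a time, so they cannot tell whether the truth is the sum of the terms, their maximum, or something in between. Sharp constants have recently been found for particular stochastic methods. Grimmer and Shen \cite{GS} optimize the step lengths of stochastic gradient descent, and Condat and Richt\'arik \cite{CR} do so for its proximal version. Both obtain the leading term $\sigma D/\sqrt N$. In the first paper there is no non-smooth term, and in the second it is handled by its exact proximal map.

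In this paper we determine how the two costs combine. A \emph{method} knows $L,D,\sigma,a,R$, the dimensions and the set $Q$. It may be randomized and may compute without limit. It makes at most $N$ calls to $G$, each with a fresh unobserved sample $\xi$, at most $K$ products with $A$, and at most $K$ products with $A^T$, at any points and in any order. It then returns a point $\hat x$. Define
\[
\err(N,K)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \E\phi(\hat x)-\phi(x^*),
\qquad
s(N,K)=\sqrt{\frac{\sigma^2}{N}+\frac{a^2R^2}{4K^2}},
\]
where the supremum is over all $(f,G,A,Q)$ as above, in all dimensions. We prove that, for fixed parameters,
\begin{equation}\label{law}
\err(N,K)=(1+o(1))\,D\,s(N,K)\qquad\text{as }\min\{N,K\}\to\infty .
\end{equation}
To first order, then, the non-smooth term acts as an extra variance $a^2R^2/(4K^2)$ in the average of the stochastic gradients. Both halves of (\ref{law}) follow from explicit non-asymptotic bounds.

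The order of $\err$ in (\ref{law}) is the known one. What is new is the sharp joint dependence on the two budgets, and it has two consequences. First, a method needs about $aR\sqrt N/(\sigma\sqrt{8\varepsilon})$ products to come within a factor $1+\varepsilon$ of $\sigma D/\sqrt N$, for small fixed $\varepsilon$ and large $N$. An additive bound, even with the best constants, asks for $aR\sqrt N/(2\sigma\varepsilon)$. Second, with the budget of \cite{LCP} and still without knowing $D$ or $\sigma$, the guarantee (\ref{lcp}) can be replaced by
\begin{equation}\label{new}
(1+o(1))\Big(\frac{D^2+\sigma^2}{2\sqrt N}+\frac{a^2R^2}{8N^{3/2}}\Big),
\end{equation}
where $o(1)$ depends only on $L$ and $N$. In a guarantee of this form, valid for all $D,\sigma,a,R$, none of the three coefficients can be lowered without raising another.

Section 2 presents the algorithm and its convergence rate. Section 3 proves the lower bound. Section 4 derives (\ref{law}) and the two consequences, and Section 5 concludes.

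\section{Stochastic Leapfrog Algorithm}

Algorithm \ref{alg} works with (\ref{obj}) directly, without smoothing. It alternates a gradient step on a primal point $z_t$ with a reflected step on a dual point $v_t$. We write $\Pi_Q$ for the Euclidean projection onto $Q$.

\begin{algorithm}[!ht]
\caption{Stochastic Leapfrog Algorithm}\label{alg}
\textbf{Input}: An integer $K\ge1$, the constants $L$ and $a$, and a step length $0<\eta\le\frac{K}{9L}$.

\textbf{Initialization}: Let $c_t=\min\{\frac{t}{9L},\eta\}$ for $t\ge0$, $w_t=c_{t-1}+c_t$ and $W_t=\sum_{j=1}^tw_j$, with $W_0=0$. Set $x_0=z_0=G_0=0$ and $v_0=0$.

\textbf{Iterate} for $t=1,\ldots,K+1$:
\begin{enumerate}
\item $\tilde z_t=z_{t-1}-w_t(G_{t-1}+A^Tv_{t-1})$
\item $y_t=(W_{t-1}x_{t-1}+c_{t-1}z_{t-1}+c_t\tilde z_t)/W_t$, and $G_t=G(y_t,\xi_t)$ for a fresh sample $\xi_t$
\item $z_t=z_{t-1}-w_t(G_t+A^Tv_{t-1})$
\item $x_t=(W_{t-1}x_{t-1}+c_{t-1}z_{t-1}+c_tz_t)/W_t$
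\item If $t\le K$: $\ u_t=\Pi_Q\big(v_{t-1}+\frac{c_t}{\eta^2a^2}Az_t\big)$ and $v_t=2u_t-v_{t-1}$
\end{enumerate}

\textbf{Output}: $x_{K+1}$
\end{algorithm}

Since $v_0=0$, the algorithm uses $K+1$ stochastic gradients, $K$ products with each of $A$ and $A^T$, and $K$ projections. A smoothed gradient $A^T\Pi_Q(Ax/\mu)$ in \cite{LCP} also takes two products and one projection.

\begin{remark}
The ingredients of Algorithm \ref{alg} are known. With constant weights, steps 3 and 5 are the primal-dual iteration of Chambolle and Pock with relaxation parameter $2$ \cite{CP}, applied to a linear model of $f$. Steps 1 and 2 query the gradient at an average that is predicted from the previous gradient, as in \cite{Cut,Jou}. The point is that the two can be combined under noise with no loss in the leading term. The usual analysis splits a negative multiple of $\|z_t-z_{t-1}\|^2$ among the noise, the curvature of $f$ and the coupling through $A$, and this makes their costs add. Here the coupling terms cancel except at the last step, and the curvature is absorbed by differences of gradients.
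\end{remark}

\begin{theorem}\label{upper}
Let $\theta=9L\eta/K\in(0,1]$. The output of Algorithm \ref{alg} satisfies
\[
\E\phi(x_{K+1})-\phi(x^*)\le\Big(1+\frac43\,\theta\Big(1+\ln\frac1\theta\Big)\Big)
\Big(\frac{D^2}{4\eta K}+\eta\sigma^2+\frac{\eta a^2R^2}{4K}\Big).
\]
\end{theorem}

The proof uses three lemmas. Lemma \ref{weights} concerns the weights. Lemmas \ref{hpart} and \ref{fpart} treat $h$ and $f$, and they hold for every realization of the noise. Throughout this section,
\[
T=K+1,\qquad g_t=\nabla f(y_t),\qquad m_t=\frac{c_{t-1}z_{t-1}+c_tz_t}{w_t}.
\]
Step 4 reads $W_tx_t=W_{t-1}x_{t-1}+w_tm_t$. Since $c_0=0$ and $c_T=\eta$, we have
\begin{equation}\label{avg}
W_T=\sum_{t=1}^K2c_t+\eta,\qquad W_Tx_T=\sum_{t=1}^K2c_tz_t+\eta z_T .
\end{equation}

\begin{lemma}\label{weights}
We have $9L^2c_t^2w_t^2\le W_{t-1}W_t$ for $t\ge2$. Moreover,
\[
W_T\ge\eta K(2-\theta),\qquad \sum_{t=2}^T\frac{c_t^2w_t^2}{W_t}\le4\eta^3\Big(1+\ln\frac1\theta\Big).
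\]
\end{lemma}
\begin{proof}
For $j\le t$ we have $c_j\ge jc_t/t$. Hence $W_t\ge tc_t$ and $W_{t-1}\ge(t-1)^2c_t/t$, so that $W_{t-1}W_t\ge(t-1)^2c_t^2$. For $t\ge2$ we also have $w_t\le\frac{2t-1}{9L}\le\frac{t-1}{3L}$, and the first claim follows. Next,
\[
W_T\ge2\sum_{t=1}^Kc_t\ge2\int_0^K\min\Big\{\frac t{9L},\eta\Big\}dt=\eta K(2-\theta).
\]
Finally, $c_t^2w_t^2/W_t\le4c_t^3/t\le4\eta^3\min\{\frac1{\theta K},\frac1t\}$. This minimum is nonincreasing in $t$, so its sum over $t=2,\dots,K+1$ is at most its integral over $[0,K]$, which is $1+\ln\frac1\theta$.
\end{proof}

\begin{lemma}\label{hpart}
\[
\sum_{t=1}^Tw_t\ip{G_t}{m_t-x^*}+W_T\big(h(x_T)-h(x^*)\big)\le\frac{D^2+\eta^2a^2R^2}{2}-\frac12\|z_1\|^2 .
\]
\end{lemma}
\begin{proof}
We have $m_t=\frac12(z_{t-1}+z_t)+\frac{c_t-c_{t-1}}{2w_t}(z_t-z_{t-1})$. Step 3 therefore gives
\begin{equation}\label{primal}
\begin{split}
&w_t\ip{G_t+A^Tv_{t-1}}{m_t-x^*}=\ip{z_{t-1}-z_t}{m_t-x^*}\\
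&\qquad=\frac12\|z_{t-1}-x^*\|^2-\frac12\|z_t-x^*\|^2-\frac{c_t-c_{t-1}}{2w_t}\|z_t-z_{t-1}\|^2 .
\end{split}
\end{equation}
The last term is never positive, and for $t=1$ it equals $-\frac12\|z_1\|^2$.

Choose $v\in Q$ with $h(x_T)=\ip{v}{Ax_T}$. The optimality condition of the projection in step 5, together with $u_t=\frac12(v_{t-1}+v_t)$, gives for $t\le K$
\begin{equation}\label{dual}
2c_t\ip{v-u_t}{Az_t}\le2\eta^2a^2\ip{v-u_t}{u_t-v_{t-1}}
=\frac{\eta^2a^2}{2}\big(\|v-v_{t-1}\|^2-\|v-v_t\|^2\big).
\end{equation}
Summing (\ref{primal}) over $t\le T$ and (\ref{dual}) over $t\le K$, we obtain
\begin{equation}\label{sum}
\sum_{t=1}^Tw_t\ip{G_t}{m_t-x^*}+S\le\frac{D^2+\eta^2a^2R^2}{2}-\frac12\|z_1\|^2-P,
\end{equation}
where $P=\frac12\|z_T-x^*\|^2+\frac{\eta^2a^2}{2}\|v-v_K\|^2$ and
\[
S=\sum_{t=1}^T\ip{v_{t-1}}{c_{t-1}A(z_{t-1}-x^*)+c_tA(z_t-x^*)}+\sum_{t=1}^K2c_t\ip{v-u_t}{Az_t}.
\]
For $1\le t\le K$, the vector $A(z_t-x^*)$ in the first sum is paired with $c_t(v_{t-1}+v_t)=2c_tu_t$. Hence the terms $\ip{u_t}{Az_t}$ cancel, and by (\ref{avg}),
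\begin{align*}
S&=\sum_{t=1}^K2c_t\big(\ip{v}{Az_t}-\ip{u_t}{Ax^*}\big)+\eta\ip{v_K}{A(z_T-x^*)}\\
&=W_T\ip{v}{Ax_T}-\sum_{t=1}^K2c_t\ip{u_t}{Ax^*}-\eta\ip{v}{Ax^*}-\eta\ip{v-v_K}{A(z_T-x^*)}\\
&\ge W_T\big(h(x_T)-h(x^*)\big)-P .
\end{align*}
The inequality uses $u_t,v\in Q$ and $\eta a\|v-v_K\|\,\|z_T-x^*\|\le P$. Substituting it in (\ref{sum}) proves the lemma.
\end{proof}

\begin{lemma}\label{fpart}
\[
W_T\big(f(x_T)-f(x^*)\big)\le\sum_{t=1}^Tw_t\ip{g_t}{m_t-x^*}+L\sum_{t=1}^TW_t\|y_t-x_t\|^2-\sum_{t=2}^T\frac{W_{t-1}}{4L}\|g_t-g_{t-1}\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\ell_t(x)=f(y_t)+\ip{g_t}{x-y_t}$. Convexity and smoothness imply \cite[Theorem 2.1.5]{Nes04}
\[
\frac1{2L}\|\nabla f(x)-g_t\|^2\le f(x)-\ell_t(x)\le\frac L2\|x-y_t\|^2\qquad\text{for all }x.
\]
Let $t\ge2$. The affine function $\ell_t-\ell_{t-1}$ has gradient $g_t-g_{t-1}$, and its value at $y_{t-1}$ is at most $-\frac1{2L}\|g_t-g_{t-1}\|^2$. By Young's inequality,
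\[
\ell_t(x_{t-1})\le\ell_{t-1}(x_{t-1})-\frac1{4L}\|g_t-g_{t-1}\|^2+L\|y_{t-1}-x_{t-1}\|^2 .
\]
For every $t\ge1$, step 4 and $\ell_t(x^*)\le f(x^*)$ give
\[
W_t\ell_t(x_t)=W_{t-1}\ell_t(x_{t-1})+w_t\ell_t(m_t)\le W_{t-1}\ell_t(x_{t-1})+w_tf(x^*)+w_t\ip{g_t}{m_t-x^*}.
\]
We combine the last two displays and sum over $t$, recalling that $W_0=0$. The lemma then follows from $f(x_T)\le\ell_T(x_T)+\frac L2\|y_T-x_T\|^2$.
\end{proof}

We can now prove Theorem \ref{upper}.

\begin{proof}
Let $\Delta_t=G_t-g_t$. Given $\xi_1,\dots,\xi_{t-1}$, it has mean zero and second moment at most $\sigma^2$. By induction, all iterates have finite second moments. The vector $w_tm_t+c_tw_t\Delta_t$ is determined by $\xi_1,\dots,\xi_{t-1}$, so
\begin{equation}\label{noise}
\E\,w_t\ip{g_t-G_t}{m_t-x^*}=c_tw_t\,\E\|\Delta_t\|^2\le\eta w_t\sigma^2 .
\end{equation}

Next we bound the prediction errors $y_t-x_t$. For $t=1$ we have $y_1=0$, $x_1=z_1$ and $LW_1\le\frac19$. Thus $LW_1\|y_1-x_1\|^2$ is absorbed by the term $-\frac12\|z_1\|^2$ of Lemma \ref{hpart}. For $t\ge2$ we have $y_t-x_t=\frac{c_tw_t}{W_t}(G_t-G_{t-1})$ and
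\[
\E\|G_t-G_{t-1}\|^2=\E\|g_t-g_{t-1}-\Delta_{t-1}\|^2+\E\|\Delta_t\|^2\le2\,\E\|g_t-g_{t-1}\|^2+3\sigma^2 .
\]
By the first claim of Lemma \ref{weights},
\begin{equation}\label{pred}
LW_t\,\E\|y_t-x_t\|^2\le\frac{W_{t-1}}{4L}\,\E\|g_t-g_{t-1}\|^2+3L\sigma^2\,\frac{c_t^2w_t^2}{W_t}.
\end{equation}

We add Lemmas \ref{hpart} and \ref{fpart}, take expectations, and apply (\ref{noise}), (\ref{pred}) and the last claim of Lemma \ref{weights}. This yields
\[
\E\phi(x_T)-\phi(x^*)\le\frac{D^2+\eta^2a^2R^2}{2W_T}+\eta\sigma^2+\frac{12L\eta^3\sigma^2}{W_T}\Big(1+\ln\frac1\theta\Big).
\]
Since $(2-\theta)(1+\theta)\ge2$, Lemma \ref{weights} gives $\frac1{W_T}\le\frac{1+\theta}{2\eta K}\le\frac1{\eta K}$. So the first term is at most $(1+\theta)(D^2+\eta^2a^2R^2)/(4\eta K)$, and the third is at most $\frac43\theta(1+\ln\frac1\theta)\,\eta\sigma^2$. The theorem follows.
\end{proof}

Tuning $\eta$ gives the root of a sum of squares, plus a remainder that comes from $L$.

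\begin{corollary}\label{tuned}
Let each $G_t$ be the average of $B$ independent stochastic gradients. Put $s=s(BK,K)$ and $\eta=\min\{\frac D{2Ks},\frac K{9L}\}$. Then
\[
\E\phi(x_{K+1})-\phi(x^*)\le Ds+\frac{11LD^2}{K^2}\ln\Big(3+\frac{K^2s}{LD}\Big).
\]
\end{corollary}
\begin{proof}
The variance is now at most $\sigma^2/B$, so the second factor in Theorem \ref{upper} becomes $\frac{D^2}{4\eta K}+\eta Ks^2$. If $\eta=\frac D{2Ks}$, this factor equals $Ds$ and $\theta=\frac{9LD}{2K^2s}$. The bound is then $Ds+\frac{6LD^2}{K^2}(1+\ln\frac1\theta)$, and $1+\ln\frac1\theta\le\ln\frac{K^2s}{LD}$. Otherwise $\theta=1$ and the second factor is at most $\frac{D^2}{2\eta K}=\frac{9LD^2}{2K^2}$, so the bound is at most $\frac{21LD^2}{2K^2}$.
\end{proof}

\section{Lower Bound for Randomized Methods}

We now show that no method has a better leading term than Corollary \ref{tuned}.

\begin{theorem}\label{lower}
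Let $N,K,n$ be positive integers, and suppose that
\[
r=\sqrt{\frac{\sigma^2}{N+n}+\frac{a^2R^2}{4(K+1)(K+2)}}
\]
satisfies $2r\le LD$. Then
\[
\err(N,K)\ge Dr-\frac1L\Big(r^2+\frac{\sigma^2}{n}\Big).
\]
This holds even if $Q$ is required to be the Euclidean ball of radius $R$.
\end{theorem}

The hard problem places two classical constructions in orthogonal subspaces. One is a smoothed maximum of coordinates \cite{NY}, with an oracle that reveals one coordinate per call. The other is a bidiagonal matrix, along which each product advances one step \cite{Nes04,OX}. The errors from the two parts add, while the two parts of $x^*$ share the budget $D^2$. The best division of this budget produces the square root.

Let $k=N+n$, and let $d$ be a large integer. The primal and dual spaces are
\[
X=(\R^d)^k\times(\R^d)^{K+2},\qquad Y=(\R^d)^{K+1}.
\]
We call each factor $\R^d$ a block. If $x^0,\dots,x^{K+1}$ are the last $K+2$ blocks of $x\in X$, we set
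\[
Ax=\frac a2\,(x^0-x^1,\ x^1-x^2,\ \dots,\ x^K-x^{K+1}).
\]
Then $\|A\|\le a$. Let $Q$ be the ball of radius $R$ in $Y$, so that $h(x)=R\|Ax\|$. List the first coordinate vectors of the blocks of $X$ as $e_1,\dots,e_k,p_0,\dots,p_{K+1}$, and those of $Y$ as $q_0,\dots,q_K$. With the convention $q_{-1}=q_{K+1}=0$,
\begin{equation}\label{chain}
Ae_i=0,\qquad Ap_j=\frac a2(q_j-q_{j-1}),\qquad\text{and}\quad A^Tq_j=\frac a2(p_j-p_{j+1})\ \text{ for }0\le j\le K.
\end{equation}

Put $\kappa=\frac{aR}{2\sqrt{K+1}}$ and $\rho=D-2r/L\ge0$, and let $\Lambda$ be the probability simplex in $\R^k$. We define
\begin{gather*}
f(x)=\psi(x)-\kappa\ip{p_0}{x}+\omega(x),\\
\psi(x)=\max_{\lambda\in\Lambda}\Big\{\sigma\sum_{i=1}^k\lambda_i\ip{e_i}{x}-\frac{\sigma^2}L\|\lambda\|^2\Big\},\qquad
\omega(x)=\frac L4\max\{\|x\|-\rho,0\}^2 .
\end{gather*}
The maximand is strongly concave with modulus $2\sigma^2/L$. Let $\lambda(x)$ be its maximizer. By \cite[Theorem 1]{Nes05}, $\psi$ is convex and its gradient $\sigma\sum_i\lambda_i(x)e_i$ is $\frac L2$-Lipschitz. The function $\omega$ is $\frac L4$ times the squared distance to a ball. It is therefore convex, and its gradient is $\frac L2$-Lipschitz and is a multiple of $x$. So $f$ is convex with an $L$-Lipschitz gradient.

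The oracle uses a uniform variable $\xi\in[0,1]$ to draw an index $i$ with probability $\lambda_i(x)$, and returns
\begin{equation}\label{oracle}
G(x,\xi)=\sigma e_i-\kappa p_0+\nabla\omega(x).
\end{equation}
It is unbiased, and its variance is $\sigma^2(1-\|\lambda(x)\|^2)\le\sigma^2$.

Finally, we hide the coordinates. Let $U$ and $V$ be independent, uniformly distributed orthogonal maps of $X$ and of $Y$. The method is run on the function $f(U^Tx)$, the oracle $UG(U^Tx,\xi)$, the matrix $VAU^T$ and the set $Q$. The objective of this problem is $\phi(U^Tx)$. For a query or answer $x\in X$ or $y\in Y$, we call $U^Tx$ or $V^Ty$ its \emph{unrotated} version. We count the output as a last query, so there are at most $J=N+2K+1$ queries.

Two lemmas precede the proof. Lemma \ref{opt} locates the minimizer. Lemma \ref{gauss} says that a query outside the known subspace amounts to a random guess. It adapts Lemma 4 of Shamir \cite{Sha}, which builds on \cite{Che,DEM}, to our three kinds of query.

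\begin{lemma}\label{opt}
The function $\phi=f+h$ has a minimizer $x^*$ with $\|x^*\|=D$ and $\phi(x^*)\le-Dr+r^2/L$.
\end{lemma}
\begin{proof}
Let
\[
g=\frac\sigma k\sum_{i=1}^ke_i-\frac\kappa{K+2}\sum_{j=0}^{K+1}p_j,\qquad
v=\frac R{\sqrt{K+1}}\sum_{j=0}^K\frac{K+1-j}{K+2}\,q_j .
\]
Then $\|g\|=r$ and $v\in Q$, and (\ref{chain}) gives $A^Tv=\kappa p_0-\frac\kappa{K+2}\sum_{j=0}^{K+1}p_j$. Using this $v$ in $h$ and the uniform $\lambda$ in $\psi$, we get
\[
\phi(x)\ge\ip gx+\omega(x)-\frac{\sigma^2}{Lk}\qquad\text{for all }x .
\]
The right side is minimized at $x^*=-Dg/r$, because $\nabla\omega(x^*)=-g$. Equality holds at $x^*$, because $Ax^*=0$ and the numbers $\ip{e_i}{x^*}$ are all equal. Hence $x^*$ minimizes $\phi$, and $\phi(x^*)=-Dr+r^2/L-\sigma^2/(Lk)$.
\end{proof}

\begin{lemma}\label{gauss}
Fix a method. On an enlarged probability space there are independent standard Gaussian vectors $\zeta_1,\dots,\zeta_J\in X$ and $\zeta'_1,\dots,\zeta'_J\in Y$ for which the following holds almost surely. If the $j$th query is in $X$, its unrotated version lies in the span of $\zeta_j$ and the earlier unrotated queries and answers in $X$. The same holds for $Y$, with $\zeta'_j$ in place of $\zeta_j$.
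\end{lemma}
\begin{proof}
Let $\mathcal F_0$ be generated by the random seed of the method and all the samples $\xi$. It is independent of $(U,V)$. Let $\mathcal F_j$ also record both versions of the first $j$ queries and answers, and the first $j$ pairs of Gaussian vectors. Let $X_j\subset X$ and $Y_j\subset Y$ be spanned by the unrotated queries and answers recorded so far. We maintain the following property: given $\mathcal F_j$, the maps $U$ and $V$ are independent, and are uniform among the orthogonal maps with the recorded restrictions to $X_j$ and $Y_j$. By invariance of the Haar measure, this form of the conditional law is kept when we reveal the image or the preimage of one known vector, provided we enlarge the subspace accordingly.

The $j$th query is $\mathcal F_{j-1}$-measurable. Suppose it is $x\in X$; the case of $Y$ is symmetric. Let $x_\perp$ be its component orthogonal to $UX_{j-1}$. If $x_\perp\ne0$, then $u=U^Tx_\perp/\|x_\perp\|$ is conditionally uniform on the unit sphere of $X_{j-1}^\perp$. Set $\zeta_j=\chi u+\zeta$, where $\chi$ is a fresh chi variable with $\dim X_{j-1}^\perp$ degrees of freedom and $\zeta$ is a fresh standard Gaussian vector in $X_{j-1}$. If $x_\perp=0$, or if the method has already stopped, draw $\zeta_j$ afresh. Draw $\zeta_j'$ afresh in all these cases. Then $(\zeta_j,\zeta_j')$ is standard Gaussian given $\mathcal F_{j-1}$, and $U^Tx\in X_{j-1}+\R\zeta_j$.

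So far we have revealed only the preimage $U^Tx$. Together with $\mathcal F_0$, it determines the unrotated answer. The answer itself is the image of that known vector under $U$ or $V$. Hence the property holds for $\mathcal F_j$.
\end{proof}

We can now prove Theorem \ref{lower}.

\begin{proof}
Let $H\subset\R^d$ be the span of all blocks of all the Gaussian vectors in Lemma \ref{gauss}. Its law is rotation invariant, and its dimension is at most $C=J(k+2K+3)$. So the length $\delta$ of the projection of the first coordinate vector of $\R^d$ onto $H$ satisfies
\begin{equation}\label{delta}
\E\delta^2\le C/d .
\end{equation}
Let $H_X\subset X$ and $H_Y\subset Y$ consist of the vectors all of whose blocks lie in $H$. These subspaces contain the Gaussian vectors, and $AH_X\subset H_Y$ and $A^TH_Y\subset H_X$.

At any moment, let $I$ be the set of indices that the oracle has drawn, and let $l\le K$ be the number of products with the transpose made so far. We claim that every unrotated query and answer up to that moment lies in
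\[
H_X+\spn\{e_i:i\in I\}+\spn\{p_0,\dots,p_l\}\qquad\text{or in}\qquad H_Y+\spn\{q_0,\dots,q_l\}.
\]
This follows by induction. Lemma \ref{gauss} covers a new query, (\ref{oracle}) covers a stochastic gradient, and (\ref{chain}) covers both kinds of product.

Let $x$ be the unrotated output. Since $|I|\le N$, there is a set $I'$ of $n$ indices outside $I$. By the claim, the blocks of $x$ indexed by $I'$ lie in $H$, and so does its last block. Thus
\[
|\ip{e_i}x|\le\delta\|x\|\ \text{ for }i\in I',\qquad|\ip{p_{K+1}}x|\le\delta\|x\| .
\]
In $\psi$, take $\lambda$ uniform on $I'$. In $h$, take $v=\frac R{\sqrt{K+1}}\sum_{j=0}^Kq_j$, for which $A^Tv=\kappa(p_0-p_{K+1})$. With $\epsilon=(\sigma+\kappa)\delta$, this gives
\[
\phi(x)\ge-\frac{\sigma^2}{Ln}-\epsilon\|x\|+\omega(x)\ge-\frac{\sigma^2}{Ln}-\epsilon\rho-\frac{\epsilon^2}L .
\]
By Lemma \ref{opt},
\[
\E\phi(x)-\phi(x^*)\ge Dr-\frac{r^2}L-\frac{\sigma^2}{Ln}-\E\Big(\epsilon\rho+\frac{\epsilon^2}L\Big).
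\]
The left side is an average over $(U,V)$ of expected errors on admissible problems, so it is at most the worst-case error of the method. Since $C$ does not depend on $d$, (\ref{delta}) shows that the last term tends to zero as $d\to\infty$.
\end{proof}

\begin{remark}
For group penalties, the set $Q$ in \cite{LCP} is a product of balls. Theorem \ref{lower} also holds for products of any prescribed number $M$ of balls of radius $R/\sqrt M$, if their dimension is unrestricted. To see this, stack $M$ copies of $A/\sqrt M$. The function $h$ and the bounds $a$ and $R$ do not change, and one product with the old matrix or its transpose simulates one with the new.
\end{remark}

\section{The Exact Rate and Its Consequences}

We first combine the two bounds. Case (b) below allows the parameters to vary with $N$ and $K$. It requires only that $Ds(N,K)$ be much smaller than $LD^2$ and much larger than $LD^2/K^2$.

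\begin{theorem}\label{main}
Let $\tau=s(N,K)/(LD)$. The ratio $\err(N,K)/(Ds(N,K))$ tends to $1$ in each of the following cases.
\begin{enumerate}
\item[(a)] The parameters $L,D,\sigma,a,R$ are fixed and $\min\{N,K\}\to\infty$.
\item[(b)] $N$ is a multiple of $K+1$, $\tau\to0$ and $K^2\tau\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $s=s(N,K)$. In both cases $\tau\to0$ and $\min\{N,K\}\to\infty$. Apply Theorem \ref{lower} with $n=\lceil N\sqrt\tau\,\rceil$. Then $r\le s$, $r/s\to1$, and eventually $2r\le LD$. Also $r^2/L\le Ds\tau$, and $\sigma^2\le Ns^2$ gives $\sigma^2/(Ln)\le Ds\sqrt\tau$. Hence
\begin{equation}\label{low}
\err(N,K)\ge(1-o(1))\,Ds\qquad\text{whenever }\tau\to0\text{ and }\min\{N,K\}\to\infty .
\end{equation}

For the upper bound in case (b), apply Corollary \ref{tuned} with $B=N/(K+1)$. We have $s(BK,K)/s\to1$, and the remainder is $o(Ds)$ because $K^2\tau\to\infty$.

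In case (a), apply Corollary \ref{tuned} with $K'=\min\{K,\lfloor N^{2/3}\rfloor\}$ in place of $K$, and with $B=\lfloor N/(K'+1)\rfloor$. Both $B$ and $K'$ tend to infinity, so $BK'/N\to1$. Moreover $1/K'^2\le1/K^2+o(1/N)$. Therefore $s'=s(BK',K')$ is at most $(1+o(1))s$. The remainder is $o(Ds')$ because $K'^2s'\ge aRK'/2\to\infty$.
\end{proof}

The first consequence says how many products make the non-smooth term nearly free.

\begin{corollary}
Fix the parameters and $\varepsilon>0$. As $N\to\infty$, the least $K$ for which $\err(N,K)\le(1+\varepsilon)\sigma D/\sqrt N$ is
\[
(1+o(1))\,\frac{aR\sqrt N}{2\sigma\sqrt{2\varepsilon+\varepsilon^2}} .
\]
\end{corollary}
\begin{proof}
If $K/\sqrt N\to b>0$, Theorem \ref{main}(a) shows that $\err(N,K)\sqrt N/(\sigma D)$ tends to $(1+a^2R^2/(4\sigma^2b^2))^{1/2}$. This limit is strictly decreasing in $b$, and it equals $1+\varepsilon$ at $b=aR/(2\sigma\sqrt{2\varepsilon+\varepsilon^2})$. The claim follows because $\err(N,K)$ is nonincreasing in $K$.
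\end{proof}

The second consequence describes all guarantees of the form (\ref{new}).

\begin{corollary}\label{front}
Fix $L$ and $\alpha,\beta,\gamma>0$. Consider methods that use at most $N+1$ stochastic gradients and $N+1$ products with each of $A$ and $A^T$. Such methods can guarantee an expected error of at most
\[
(1+\epsilon_N)\Big(\frac{\alpha D^2+\beta\sigma^2}{\sqrt N}+\frac{\gamma a^2R^2}{N^{3/2}}\Big)
\]
for all large $N$ and all $D,\sigma,a,R$, with $\epsilon_N\to0$ independent of these four parameters, if and only if
\[
4\alpha\beta\ge1\qquad\text{and}\qquad16\alpha\gamma\ge1 .
\]
In that case Algorithm \ref{alg} attains the guarantee without knowing $D$, $\sigma$ or $R$.
\end{corollary}
\begin{proof}
For sufficiency, use Theorem \ref{upper} with $K=N$ and $\eta=1/(4\alpha\sqrt N)$. Then $\theta=9L/(4\alpha N^{3/2})\to0$, and the three coefficients are $\alpha$, $\frac1{4\alpha}$ and $\frac1{16\alpha}$.

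For necessity, fix $D,\sigma,b>0$ and let $aR=b\sqrt N$. Then (\ref{low}) applies, and in the limit it gives
\[
D\sqrt{\sigma^2+b^2/4}\le\alpha D^2+\beta\sigma^2+\gamma b^2 .
\]
Letting $b\to0$ shows that $D\sigma\le\alpha D^2+\beta\sigma^2$ for all $D,\sigma>0$, so $4\alpha\beta\ge1$. Letting $\sigma\to0$ shows in the same way that $16\alpha\gamma\ge1$.
\end{proof}

\begin{remark}
The choice $\alpha=\frac12$ gives (\ref{new}). The leading term of (\ref{lcp}) has $\alpha\beta=2$, eight times the least possible value. The term of order $N^{-3/2}$ in Corollary \ref{front} is sharp for guarantees that hold uniformly in $a$. We do not claim an expansion of $\err(N,N)$ to that order for fixed parameters. There our two bounds differ by $O(N^{-3/4})$.
\end{remark}

\section{Conclusion}

For fixed parameters and unrestricted dimension, we found the asymptotically exact worst-case error of problem (\ref{obj}) under separate budgets of stochastic gradients and matrix-vector products. The two costs add in squares. A simple primal-dual algorithm attains this rate, and no randomized method improves on it.

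The lower bound uses the oracle model of \cite{LCP}, in which $G$ need only be unbiased with bounded variance. It also takes $Q$ to be a ball or a product of high-dimensional balls. We do not know whether the constants stay the same when $G$ must be the gradient of a convex sample loss, or when $Q$ is a cube. We also leave open the exact error when $LD^2/K^2$ is comparable to the other two terms.

\end{document}
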